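\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Cross-Layer Attacks with Noisy Controlled Observations: Mixed Equilibria of the LQG Game and the Complexity of Computing Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the linear quadratic Gaussian (LQG) game of Huang, Xiong and Zhu, in which a defender pays for observations while an attacker drives the plant and pays to jam. We assume their concavity condition and positive definite measurement noise. Their Subgame Perfect Equilibrium (SPE) needs one player to move first, and their guaranteed method of computing it is exponential in the horizon $N$. We construct an SPE for simultaneous moves, with explicit mixing probabilities. For all three orders of play, we compute an $\varepsilon$-SPE in time polynomial in $N$ and $1/\varepsilon$ when the plant is fixed and the prices and Riccati matrices are bounded. Exponentially unstable plants are covered under stabilizability and detectability assumptions.

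Unless $\mathrm{P}=\mathrm{PSPACE}$, one can neither replace $1/\varepsilon$ by $\log(1/\varepsilon)$, even for one fixed three-dimensional plant, nor make the time polynomial in the dimension. For stable plants with constant prices and stationary weights, we also obtain a stationary SPE for the long-run average cost.
\end{abstract}

\section{Introduction}

An adversary who has access to both the actuators and the network of a cyber-physical system (CPS) can disturb the process and deny the operator the measurements needed to react. The two attacks interact, because a measurement that helps the operator can also help the adversary to aim. To plan a defense over a long period, the operator needs an equilibrium that exists for all prices and can be computed.

Huang, Xiong and Zhu \cite{hxz} model this conflict as a zero-sum LQG game. Their Theorem 1 gives the equilibrium controls for prescribed observation and jamming sequences. Their Theorem 2 and Corollary 1 give an SPE when one player announces its cyber decision first. For simultaneous decisions they show that a pure equilibrium can fail to exist. With noisy observations, they compute the SPE either by storing on the order of $2^N$ values or by a policy iteration that has no convergence guarantee. They leave mixed strategies and infinite horizons open.

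Games with costly measurements also appear in \cite{maity,peec}. In \cite{maity} the measurements are noiseless and reset the error covariance, so $O(N^2)$ values suffice. Single-player versions are treated in \cite{cooper,hz,dance}, and randomized jamming games for remote estimation in \cite{li,ding}. On the computational side, covariance trees have been pruned with error bounds in sensor scheduling \cite{vitus,atanasov} and minimax tracking \cite{tokekar}, and covariances have been gridded for discounted problems with stable plants \cite{hibbard}. In those four works a smaller covariance is always better for the estimator. This fails here, since the covariance carries an indefinite weight. Moreover, the jammer can make the covariance of an unstable plant exponentially large. Sensor selection and attack problems are known to be NP-hard \cite{ye1,ye2}, through reductions in which the plant grows with the instance.

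Our main contribution is to replace the exponential procedure of \cite{hxz} by a polynomial one, and to show how far such an improvement can go. Assuming the concavity condition of \cite{hxz} and positive definite measurement noise, we prove the following.
\begin{enumerate}
\item A single recursion gives an SPE for all three orders of play, including the simultaneous one (Theorem \ref{thm:spe}).
\item With constant prices and stationary weights, a stable plant has a stationary average-cost SPE (Theorem \ref{thm:inf}).
\item For a fixed plant, with bounded prices and Riccati matrices, an $\varepsilon$-SPE is computable in time polynomial in the input length and $1/\varepsilon$ (Theorem \ref{thm:alg}). Stabilizability and detectability are assumed only if the spectral radius exceeds one. The error is additive, covers the whole horizon and holds in every subgame, although the value can be exponential in $N$.
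\item The computation is PSPACE-hard for one fixed three-dimensional plant if $\varepsilon$ is written in binary, and for $\varepsilon=1/200$ if the plant is part of the input (Theorem \ref{thm:hard}).
\end{enumerate}

Section \ref{sec:form} states the game. Section \ref{sec:theory} contains the results and their proofs, and Section \ref{sec:num} works through an example.

\section{Problem Formulation}\label{sec:form}

We use the model of \cite{hxz}. For $0\le n\le N-1$,
\begin{equation}
x_{n+1}=Ax_n+B^du^d_n+B^au^a_n+Cw_n,\qquad y_n=h_n(Dx_n+Ev_n),\qquad h_n=i^d_n(1-i^a_n).
\end{equation}
Here $x_n\in\mathbb{R}^q$, and $i^d_n,i^a_n\in\{0,1\}$ are the defender's request to observe and the attacker's decision to jam. The vectors $x_0\sim\mathcal N(\bar x_0,\Sigma_0)$, $w_n\sim\mathcal N(0,\Sigma_s)$ and $v_n\sim\mathcal N(0,\Sigma_o)$ are independent. We call these data the \emph{plant}. Put $W=C\Sigma_sC'$ and $V=E\Sigma_oE'$. We assume $V\succ0$ throughout, while $W$ and $\Sigma_0$ may be singular. We write $\rho(A)$ for the spectral radius, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

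\textbf{\textit{Information:}} At the start of stage $n$, both players know the history $\mathcal F_n$ of all earlier decisions, controls and observations. They choose $i^d_n$ and $i^a_n$ in one of three orders, fixed for the whole game: \emph{simultaneous}, \emph{defender-first} or \emph{attacker-first}. A second mover sees the first move. Both players then choose their controls knowing $\bar{\mathcal F}_n=(\mathcal F_n,i^d_n,i^a_n,y_n)$.

\textbf{\textit{Objectives/Targets:}} The defender minimizes, and the attacker maximizes, $f_0$, where
\[
f_k=\mathbb E\Big[\sum_{n=k}^{N-1}\big(x_n'Q_nx_n+{u^d_n}'R^d_nu^d_n-{u^a_n}'R^a_nu^a_n+i^d_nO^d_n-i^a_nO^a_n\big)+x_N'Q_Nx_N\,\Big|\,\mathcal F_k\Big].
\]
The weights satisfy $Q_n\succeq0$ and $R^d_n,R^a_n\succ0$. The prices $O^d_n,O^a_n$ are nonnegative. With $B=[B^d\ B^a]$ and $L_N=Q_N$, let
\begin{equation}\label{eq:ric}
\begin{aligned}
M_n&=\diag(R^d_n,-R^a_n)+B'L_{n+1}B, & K_n&=M_n^{-1}B'L_{n+1}A,\\
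\varphi_n&=K_n'M_nK_n, & L_n&=Q_n+A'L_{n+1}A-\varphi_n .
\end{aligned}
\end{equation}
As in \cite{hxz}, we assume throughout the concavity condition $R^a_n\succ{B^a}'L_{n+1}B^a$.

\textbf{\textit{Strategies:}} A strategy is a Borel rule that selects each move from the available history and a fresh private random variable. To keep expectations finite, the conditional second moment of each control must grow at most quadratically in the history.

\section{Theoretical Results}\label{sec:theory}

Each history $\mathcal F_k$, on or off the equilibrium path, starts a subgame with cost $f_k$.

\begin{definition}
A strategy pair is an $\varepsilon$-SPE if, in every subgame, each strategy guarantees the value of that subgame to within $\varepsilon$ against every opposing strategy. An SPE is a $0$-SPE.
\end{definition}

\subsection{Control Strategies}

All moves are public and depend only on the history and on independent randomization. The conditional law of the state is therefore given by the Kalman filter, whatever the strategies. Let $\hat x_n=\mathbb E[x_n|\bar{\mathcal F}_n]$. Let $P_n$ and $P_n^+$ be the covariances of $x_n$ given $\mathcal F_n$ and $\bar{\mathcal F}_n$; the matrix called $P_n$ in \cite{hxz} is our $P_n^+$. Define
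\[
Z(P)=APA'+W,\qquad H(P)=PD'(DPD'+V)^{-1}DP,\qquad \Theta_h(P)=Z\big(P-hH(P)\big).
\]
Then $P_0=\Sigma_0$, $P_n^+=P_n-h_nH(P_n)$ and $P_{n+1}=\Theta_{h_n}(P_n)$. Since $0\preceq H(P)\preceq P$, every reachable $P_n$ satisfies $0\preceq P_n\preceq Z^n(\Sigma_0)$.

We need the calculation behind \cite[Theorem 1]{hxz} in a form that allows adaptive and randomized deviations.

\begin{lemma}\label{lem:sq}
We have $L_n\succeq Q_n$. Let $u_n$ stack $u^d_n$ and $u^a_n$, and put $\tilde u_n=u_n+K_n\hat x_n$. For every strategy pair,
\begin{equation}\label{eq:sq}
f_k=\mathcal K_k+\mathbb E\Big[\sum_{n=k}^{N-1}\big(\tilde u_n'M_n\tilde u_n+\Tr\varphi_nP_n^++i^d_nO^d_n-i^a_nO^a_n\big)\Big|\mathcal F_k\Big],
\end{equation}
where $\mathcal K_k=\mathbb E[x_k'L_kx_k|\mathcal F_k]+\sum_{n=k}^{N-1}\Tr L_{n+1}W$.
\end{lemma}
\begin{proof}
Suppose $L_{n+1}\succeq0$. The upper diagonal block of $M_n$ is then positive definite and the lower one is negative definite, so $M_n$ is invertible. By \eqref{eq:ric},
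\[
x'Q_nx+{u^d}'R^d_nu^d-{u^a}'R^a_nu^a+(Ax+Bu)'L_{n+1}(Ax+Bu)=x'L_nx+(u+K_nx)'M_n(u+K_nx).
\]
Thus $x'L_nx$ is the saddle value of the left side. Taking $u^a=0$ shows $L_n\succeq Q_n$, which continues the induction. Now sum the identity along the trajectory and take expectations. Given $\bar{\mathcal F}_n$ and $u_n$, the error $x_n-\hat x_n$ has mean zero and covariance $P^+_n$. Hence the last term has conditional mean $\tilde u_n'M_n\tilde u_n+\Tr\varphi_nP_n^+$.
\end{proof}

\subsection{The Observation and the Jamming Strategies}

Suppose that a received observation lowers the remaining cost by $T$. Compared with the outcome $(i^d,i^a)=(0,0)$, the defender saves
\begin{equation}\label{eq:stage}
i^d(1-i^a)T-i^dO^d+i^aO^a .
\end{equation}
Table \ref{tab} gives the value $\psi(T)$ of this stage game, and $\psi_k$ denotes $\psi$ with the prices of stage $k$. Set $J_N=0$ and, for $h\in\{0,1\}$,
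\begin{equation}\label{eq:dp}
J_k^h(P)=\Tr\varphi_k\big(P-hH(P)\big)+J_{k+1}(\Theta_h(P)),\qquad T_k=J_k^0-J_k^1,\qquad J_k=J_k^0-\psi_k(T_k).
\end{equation}

\begin{table}[h]
\centering
\caption{The stage game. The probabilities of requesting and of jamming are $p^d$ and $p^a$.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Order of play & $\psi(T)$ & Optimal rules\\ \hline
Simultaneous, $T\le O^d$ & $0$ & $(p^d,p^a)=(0,0)$\\
Simultaneous, $O^d<T\le O^a$ & $T-O^d$ & $(p^d,p^a)=(1,0)$\\
Simultaneous, $T>\max\{O^d,O^a\}$ & $O^a(1-O^d/T)$ & $(p^d,p^a)=(O^a/T,\ 1-O^d/T)$\\ \hline
Defender-first & $(\min\{T,O^a\}-O^d)^+$ & request iff $\min\{T,O^a\}>O^d$; jam iff requested and $T>O^a$\\ \hline
Attacker-first & $\min\{O^a,(T-O^d)^+\}$ & jam iff $T>O^d+O^a$; request iff unjammed and $T>O^d$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:spe}
For each order of play, the subgame at $\mathcal F_k$ has value $\mathcal K_k+J_k(P_k)$. The controls $u_n=-K_n\hat x_n$, together with the rules of Table \ref{tab} at $T=T_n(P_n)$, form an SPE.
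\end{theorem}
\begin{proof}
With simultaneous moves, the expected saving is $p^d(1-p^a)T-p^dO^d+p^aO^a$. In the first two rows of the table, no pure deviation is profitable. In the third row, each listed probability makes the saving equal to $O^a(1-O^d/T)$ whatever the opponent does. The last two rows are the cases treated in \cite{hxz}, and follow by taking the second mover's best reply.

Let the defender follow the stated strategy. The defender's part of $\tilde u_n$ vanishes, so $\tilde u_n'M_n\tilde u_n\le0$. The stage rule gives
\[
\mathbb E\big[\Tr\varphi_nP_n^++i^d_nO^d_n-i^a_nO^a_n+J_{n+1}(P_{n+1})\,\big|\,\mathcal F_n\big]\le J_n(P_n).
\]
Summing and using \eqref{eq:sq} yields $f_k\le\mathcal K_k+J_k(P_k)$ against every attacker. If instead the attacker follows the stated strategy, all three inequalities are reversed.
\end{proof}

In every order of play, $\psi$ is nondecreasing and $1$-Lipschitz, and $0\le\psi\le\psi(\infty)\le O^a$. This gives a property that we use repeatedly:
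\begin{itemize}
\item[(M)] The map $(J^0,J^1)\mapsto J^0-\psi(J^0-J^1)$ is nondecreasing in both arguments and commutes with adding a constant. Hence it is $1$-Lipschitz in the maximum norm.
\end{itemize}
In particular, if the total cost $\sum_n\Tr\varphi_nP_n^+$ changes by at most $\delta$ for every reception sequence $(h_n)$, then $J_k$ changes by at most $\delta$.

The next lemma determines $T_k$ up to an error that depends only on the prices. Let $\Lambda_N=Q_N$, $\Lambda_k=Q_k+A'\Lambda_{k+1}A$ and $\Gamma_k=\Lambda_k-L_k$.

\begin{lemma}\label{lem:blind}
There are functions $U_k$ with $0\le U_k\le\sum_{n\ge k}O^a_n$ such that
\[
J_k(P)=\Tr\Gamma_kP+\sum_{n=k}^{N-1}\Tr\Gamma_{n+1}W-U_k(P).
\]
Moreover, $|T_k(P)-\Tr\Gamma_kH(P)|\le\sum_{n>k}O^a_n$.
\end{lemma}
\begin{proof}
By \eqref{eq:ric}, $\Gamma_N=0$ and $\Gamma_k=\varphi_k+A'\Gamma_{k+1}A$. Take $U_N=0$. If the formula holds at $k+1$, then
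\[
J_k^h(P)=\Tr\Gamma_k\big(P-hH(P)\big)+\sum_{n=k}^{N-1}\Tr\Gamma_{n+1}W-U_{k+1}(\Theta_h(P)).
\]
Both claims follow, with $U_k(P)=U_{k+1}(\Theta_0(P))+\psi_k(T_k(P))$.
\end{proof}

We also need the sensitivity of $J_k$ to $P$. The contraction bound used in \cite{zhao} requires $W\succ0$. We use instead an energy estimate, in the spirit of the bounds for least-squares estimators in \cite{hassibi}.

\begin{lemma}\label{lem:lip}
Let $X_k,\dots,X_{N-1}\succeq0$ satisfy $Z(X_n)\preceq X_{n+1}$ and $\|X_n\|\le\beta$. Put $\alpha=\sum_{j=0}^{N-1}\|A^j\|$ and $s=\|D'V^{-1}D\|$. On $\{0\preceq P\preceq X_k\}$, the function $J_k$ is Lipschitz with constant
\[
\mathcal L=q\,\alpha^2\big(1+\alpha\sqrt{\beta s}\big)^2\max_n\|\varphi_n\| .
\]
\end{lemma}
\begin{proof}
Fix a reception sequence and start from $P_k=P$. Let $S_n=DP_nD'+V$ and $G_n=P_nD'S_n^{-1}$. The derivative of $P\mapsto P_n^+$ in a direction $Y$ is $\Phi_nY\Phi_n'$, where
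\[
\Phi_n=(\Id-h_nG_nD)A\cdots A(\Id-h_kG_kD).
\]
Take a unit vector $\zeta$. Run the filter with zero initial mean and zero controls on the data $z_j=DA^{j-k}\zeta$, supplied at the stages with $h_j=1$. If $\nu_j$ are its innovations, its estimation error is
\[
\Phi_n\zeta=A^{n-k}\zeta-\sum_{k\le j\le n,\ h_j=1}A^{n-j}G_j\nu_j .
\]
The filter performs a block Cholesky factorization of the covariance $\Sigma_y$ of the received measurements, and $\Sigma_y\succeq\diag(V,\dots,V)$. Therefore
\[
\sum_j\nu_j'S_j^{-1}\nu_j=z'\Sigma_y^{-1}z\le\sum_jz_j'V^{-1}z_j\le s\alpha^2 .
\]
Since $G_jS_jG_j'=H(P_j)\preceq\beta\Id$, we get $\sum_j|G_j\nu_j|^2\le\beta s\alpha^2$. Young's convolution inequality now gives
$(\sum_n|\Phi_n\zeta|^2)^{1/2}\le\alpha+\alpha^2\sqrt{\beta s}$. Consequently
\[
\Big|\sum_n\Tr\varphi_n\Phi_nY\Phi_n'\Big|\le\|Y\|\max_n\|\varphi_n\|\sum_n\|\Phi_n\|_F^2\le\mathcal L\|Y\|.
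\]
Integrate along a segment in the convex set $\{0\preceq P\preceq X_k\}$ and apply (M).
\end{proof}

For unstable plants we use a standard growth estimate. If $\rho(A)\ge1$, $(A,W^{1/2})$ is stabilizable and $(A,F)$ is detectable, then there is $c>0$ such that
\begin{equation}\label{eq:grow}
\sum_{j=i}^{i+2q-2}\|FA^jW^{1/2}\|_F^2\ge c\,\rho(A)^{2i}\qquad\text{for all } i\ge0.
\end{equation}
Indeed, a minimal realization discards only strictly stable modes, so its state matrix $\tilde A$ has spectral radius $\rho(A)$. Its $q$-step observability matrix $\mathcal O$ is injective and its $q$-step controllability matrix $\mathcal C$ is surjective. The blocks of $\mathcal O\tilde A^i\mathcal C$ are the matrices in \eqref{eq:grow}, each occurring at most $q$ times, and $\|\tilde A^i\|\ge\rho(A)^i$.

We can now let the horizon grow. The average cost is the upper limit of $f_k/N$ as $N\to\infty$, with the terminal term included in $f_k$.

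\begin{theorem}\label{thm:inf}
Let the weights $Q,R^d,R^a$ and the prices be constant. Let the terminal weight be a fixed point $L\succeq0$ of \eqref{eq:ric} with $R^a\succ{B^a}'LB^a$. For each order of play, the following hold.
\begin{enumerate}
\item[(a)] If $\rho(A)<1$, there are constants $\lambda,c$ and a stationary strategy pair such that, for every $N$, the pair is a $5c$-SPE and $|J_k(P_k)-(N-k)\lambda|\le c$. Hence the pair is an SPE for the average cost, whose value is $\Tr LW+\lambda$.
\item[(b)] If $\rho(A)\ge1$, $(A,W^{1/2})$ is stabilizable and $(A,Q)$ is detectable, then the value divided by $N$ tends to $+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $X$ solve $X=AXA'+W+\Sigma_0$. The set $\mathcal P=\{0\preceq P\preceq X\}$ contains $\Sigma_0$ and is invariant under $\Theta_0$ and $\Theta_1$. Write \eqref{eq:dp} as $J_k=\mathcal SJ_{k+1}$, where $\mathcal S$ acts on bounded Borel functions on $\mathcal P$. Put $a_n=\sup\mathcal S^n0$ and $b_n=\inf\mathcal S^n0$.

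Lemma \ref{lem:lip} with $X_n=X$ gives $a_n-b_n\le c$, where $c$ does not depend on $n$. By (M), $a_n$ is subadditive and $b_n$ is superadditive. Thus $\inf_n a_n/n=\sup_n b_n/n=:\lambda$, and $|\mathcal S^n0-n\lambda|\le c$.

We pass from this bounded orbit to a fixed point by an argument from nonlinear Perron--Frobenius theory \cite{gg}. Let $\hat J=\limsup_n(\mathcal S^n0-n\lambda)$ pointwise. The number $(\mathcal SJ)(P)$ is a continuous nondecreasing function of two values of $J$, so $\mathcal S\hat J\ge\hat J+\lambda$. The functions $\mathcal S^n\hat J-n\lambda$ therefore increase with $n$, and by (M) they are bounded by $2c$ in absolute value. Their pointwise limit $\bar J$ satisfies $\mathcal S\bar J=\bar J+\lambda$.

Use the strategies of Theorem \ref{thm:spe} with $\bar J$ in place of every $J_{n+1}$. The summation in that proof shows that each strategy guarantees $\mathcal K_k+(N-k)\lambda$ to within $4c$, and hence the value to within $5c$.

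(b) By Lemma \ref{lem:blind}, the value is at least $\sum_{n=1}^{N}\Tr\Lambda_nW-NO^a$. Also $\Tr\Lambda_nW\ge\sum_{j<N-n}\|Q^{1/2}A^jW^{1/2}\|_F^2$, which tends to infinity with $N-n$ by \eqref{eq:grow}.
\end{proof}

For a stable scalar plant and sequential moves, the attacker loses nothing in the long run by blocking either all observations or none.

\begin{corollary}
In Theorem \ref{thm:inf}(a), let $q=1$ and let the order of play be defender-first or attacker-first. Put $\Gamma=\varphi/(1-A^2)$ and $\lambda_0=\Gamma W$. Let $\lambda_1$ be the value of $\lambda$ when jamming is forbidden. Then $\lambda=\max\{\lambda_1,\lambda_0-\psi(\infty)\}$.
\end{corollary}
\begin{proof}
Forbidding jamming replaces $\psi(T)$ by $(T-O^d)^+$. The proof of Theorem \ref{thm:inf}(a) still applies. It gives a deterministic schedule whose first $n$ stages cost $n\lambda_1+O(1)$. Since $0\in\mathcal P$, we may start from $P_0=0$. Along any play, telescoping gives
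\begin{equation}\label{eq:tel}
\sum_{n<N}\varphi P_n^+=N\lambda_0-\Gamma\sum_{n<N}h_nH(P_n)+O(1).
\end{equation}
The lower bound on $\lambda$ follows from (M), since $\psi(T)\le(T-O^d)^+$ and $\psi(T)\le\psi(\infty)$. If $\Gamma\le0$ or $\psi(\infty)=0$, that bound equals $\lambda_0$, and the defender attains it by never requesting.

Otherwise, let the defender follow the schedule and repeat the current entry whenever the attacker jams. If the attacker moves first, the defender makes no request at a jammed stage. The net price of a jammed stage is then at most $-\psi(\infty)$. All covariances lie in $[0,W/(1-A^2)]$, where $Z(P)\ge P$ and the maps $H,\Theta_0,\Theta_1$ are nondecreasing. The inserted stages can therefore only increase $H(P_n)$ at each reception. By \eqref{eq:tel}, a play with $j$ jammed stages costs at most $(N-j)\lambda_1+j(\lambda_0-\psi(\infty))+O(1)$.
\end{proof}

\subsection{Computation}

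All data are now rational. The input lists the weights and prices of the $N$ stages, so its length is at least $N$. An algorithm \emph{computes} a strategy pair if, given the game, $\varepsilon\in(0,1)$ and a history, it outputs the action probabilities or controls that the pair prescribes there.

\subsubsection{A Polynomial-Time Algorithm}
The algorithm merges nearby covariances when they grow at most polynomially. When they grow exponentially, it exploits the saturation of $\psi$.

\begin{theorem}\label{thm:alg}
Fix a plant, a number $\ell$ and a matrix $\underline Q\succeq0$. If $\rho(A)>1$, assume that $(A,W^{1/2})$ is stabilizable and that $(A,D)$ and $(A,\underline Q)$ are detectable. Consider the games on this plant with $L_n\preceq\ell\Id$ for $n\le N$, $Q_n\succeq\underline Q$ for $n<N$, and all prices at most $\bar O$, where $\bar O\ge1$. For each order of play, a deterministic algorithm computes an $\varepsilon$-SPE in time polynomial in the input length, $\bar O$ and $1/\varepsilon$.
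\end{theorem}
\begin{proof}
Below, ``polynomial'' means bounded by a polynomial in $N$, $\bar O$ and $1/\varepsilon$ that depends only on the fixed data. Let $X_n=Z^n(\Sigma_0)$, $\eta=\varepsilon/(4N)$ and $\delta=\eta/(2N)$.

\emph{Step 1: From values to strategies.} Suppose we can evaluate $J_k(P)$ to within $\eta$ at any reachable $(k,P)$. At each stage, we then find $\tilde T$ with $|\tilde T-T_n(P_n)|\le2\eta$. We play Table \ref{tab} at $\tilde T$ and use the exact controls. The payoff \eqref{eq:stage} and its value are both $1$-Lipschitz in $T$, so each stage rule is optimal to within $4\eta$. By the summation in the proof of Theorem \ref{thm:spe}, the loss in any subgame is at most $4N\eta=\varepsilon$.

It remains to evaluate $J_k(P)$. By (M), we may make one approximation error of size $\delta$ and one rounding error of size $\delta$ at each level of \eqref{eq:dp}. The matrices are kept exact. Each reachable covariance is a Schur complement in a joint covariance of states and measurements. Each $L_n$ is a Schur complement in the noise-free cost, viewed as a quadratic form in $(x_n,u_n,\dots,u_{N-1})$. Their bit lengths are therefore polynomial in the input length. So it suffices to visit polynomially many covariances.

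\emph{Step 2: The case $\rho(A)\le1$.} The numbers $\alpha$ and $\beta=\max_{n\le N}\|X_n\|$ are polynomial. Also $\|\varphi_n\|\le\ell(1+\|A\|^2)$, because $0\preceq L_n-Q_n\preceq\ell\Id$. Lemma \ref{lem:lip} thus gives a polynomial Lipschitz constant $\mathcal L\ge1$.

Partition the symmetric matrices into entrywise cubes of side $\delta/(q\mathcal L)$. Start with the list $\{P\}$ at stage $k$. To form the next list, apply $\Theta_0$ and $\Theta_1$ to the current list and keep one resulting matrix from each occupied cube. All listed matrices are reachable, and each list has at most $(2+2q\beta\mathcal L/\delta)^{q(q+1)/2}$ members. Run \eqref{eq:dp} backward on these lists, replacing each successor by the member kept in its cube. A replacement changes $J_{n+1}$ by at most $\delta$.

\emph{Step 3: The case $\rho(A)>1$.} Put $\bar r=(N+2)\bar O+\bar O^2/\delta$. If $\Tr\Gamma_nH(P_n)\ge\bar r$, then Lemma \ref{lem:blind} gives $T_n\ge2\bar O+\bar O^2/\delta$. Table \ref{tab} then gives $0\le\psi_n(\infty)-\psi_n(T_n)\le\delta$. At such a node we delete the branch $h_n=1$ and return $J_n^0-\psi_n(\infty)$. At every other node we use \eqref{eq:dp}. We show that polynomially many paths survive.

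Let $\pi_u$ be the spectral projector of $A$ for the eigenvalues of modulus greater than one, and let $\pi_s=\Id-\pi_u$. Put $\Omega_m=\sum_{j<m}(A^j)'\underline QA^j$. By detectability, $x'\Omega_mx$ increases to infinity for every nonzero $x$ in the range of $\pi_u$. By compactness of the unit sphere, there is a constant $m_0$ such that $x'\Omega_{m_0}x\ge4(\ell+1)|x|^2$ on that range. For any $x$, with $x_u=\pi_ux$ and $x_s=\pi_sx$,
\[
x'\Omega_{m_0}x\ge\tfrac12x_u'\Omega_{m_0}x_u-x_s'\Omega_{m_0}x_s\ge(\ell+1)|x|^2-c_0|x_s|^2,\qquad c_0=\|\Omega_{m_0}\|+2(\ell+1).
\]
For $n\le N-m_0$ we have $\Lambda_n\succeq\Omega_{m_0}$, and so $\Gamma_n\succeq\Id-c_0\pi_s'\pi_s$. The number $b=c_0\max_{n\le N}\Tr\pi_sX_n\pi_s'$ is polynomial, because $\|\pi_sA^j\|$ grows at most polynomially. We obtain
\begin{equation}\label{eq:key}
\Tr Y\le\Tr\Gamma_nY+b\qquad\text{whenever }0\preceq Y\preceq X_n\text{ and }n\le N-m_0 .
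\end{equation}

Take a surviving path with a reception at a stage $n\le N-m_0$. At each of its receptions $j\le n$ we have $\Tr\Gamma_jH(P_j)<\bar r$. Then \eqref{eq:key} gives $\Tr H(P_j)\le\bar r+b$, and hence $\Tr\Lambda_jH(P_j)\le\bar r+\ell(\bar r+b)$. The covariance removed up to stage $n$ is
\[
\Pi=Z^{n-k}(P)-P_n^+=\sum_{j=k}^nh_jA^{n-j}H(P_j)(A^{n-j})',
\]
and $0\preceq\Pi\preceq X_n$. Since $\Gamma_n\preceq\Lambda_n$ and $(A^{n-j})'\Lambda_nA^{n-j}\preceq\Lambda_j$, a second use of \eqref{eq:key} yields
\[
\Tr\Pi\le\bar b:=N\big(\bar r+\ell(\bar r+b)\big)+b .
\]
The reception at stage $n$ gives $DP_n^+D'=V-V(DP_nD'+V)^{-1}V\preceq V$. Therefore
\[
\sum_{j<n-k}\|DA^jW^{1/2}\|_F^2\le\Tr DZ^{n-k}(P)D'\le\|D\|^2\bar b+\Tr V .
\]
By \eqref{eq:grow}, the left side grows exponentially in $n-k$. Hence $n-k<m_1$ for some $m_1=O(\log\bar b)$. A surviving path can thus have receptions only in its first $m_1$ and last $m_0$ stages. There are at most $2^{m_0+m_1}$ such paths, and this number is polynomial.
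\end{proof}

\begin{remark}
The degree of the polynomial depends on the plant. Step 3 also describes the exact equilibrium when $\rho(A)>1$. With sequential moves, Table \ref{tab} never selects a deleted branch. Under the hypotheses of Theorem \ref{thm:alg}, the SPE of Theorem \ref{thm:spe} therefore delivers observations only in the first $O(1+\log(N\bar O))$ and the last $O(1)$ stages.
\end{remark}

\subsubsection{Hardness}
Unless $\mathrm P=\mathrm{PSPACE}$, the next theorem rules out both a running time polynomial in $\log(1/\varepsilon)$ and one polynomial in $q$. The games in part (a) satisfy the hypotheses of Theorem \ref{thm:alg}.

\begin{theorem}\label{thm:hard}
For each order of play, an $\varepsilon$-SPE can be computed in space polynomial in the input length and $\log(1/\varepsilon)$. Computing one is PSPACE-hard in each of the following cases, with $L_n\preceq2\Id$ in both.
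\begin{enumerate}
\item[(a)] The prices lie in $[0,1]$, $\varepsilon$ is written in binary, and the plant is fixed as follows, with $a=0.99$:
\[
A=\begin{bmatrix}0&1&0\\1&0&0\\0&0&a\end{bmatrix},\quad B^d=B^a=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad D=\begin{bmatrix}1&0&1\end{bmatrix},\quad
\begin{aligned}W&=\diag(0,0,1-a^2),& V&=1,\\ \Sigma_0&=\diag(1,0,1),& \bar x_0&=0.\end{aligned}
\]
\item[(b)] The plant is part of the input, $A$ is nilpotent, the prices lie in $[0,q]$, and $\varepsilon=1/200$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the space bound, evaluate \eqref{eq:dp} depth first, with the rounding of Step 1 of the previous proof. For hardness, we reduce from the truth of a quantified Boolean formula $\Psi$, which is PSPACE-complete \cite{sm}.

\emph{Step 1: Quantified equations.} Write $\exists b_1\,(b_1\leftrightarrow\Psi)$ in prenex 3-CNF form, with $b_1$ first and the auxiliary variables existential and innermost. Now append further existential bits. Each variable $b$ receives a bit $\bar b$ and the equation $b+\bar b=1$. Each clause receives two slack bits and the equation stating that its distinct literals and its slack bits sum to $3$. The result is a quantifier prefix on bits $b_1,\dots,b_m$, together with equations
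\[
I_c:=\sum_{j=1}^md_{cj}b_j=t_c,\qquad c=1,\dots,e .
\]
Here $d_{cj}\in\{0,1\}$, $t_c\in\{1,3\}$, and each equation involves at most five bits. The existential player can force all the equations after exactly one choice of $b_1$, namely the truth value of $\Psi$.

We enforce an equation through the identity
\begin{equation}\label{eq:pen}
\frac1{1+I}+\frac I{(1+t)^2}=\frac{1+2t}{(1+t)^2}+\frac{(I-t)^2}{(1+I)(1+t)^2},
\end{equation}
whose last term we call the \emph{penalty}.

\emph{Step 2: Quantifiers from prices.} In both constructions, $\|A\|\le1$ and $B^d=B^a=B_0$ has orthonormal columns. Choose
\begin{equation}\label{eq:wts}
Q_N=2B_0B_0',\quad Q_n=0\ \ (n<N),\quad R^a_n=4\Id,\quad R^d_n=4\Id\ \ (n<N-1),\quad R^d_{N-1}=\tfrac43\Id .
\end{equation}
Direct multiplication shows that $M_n^{-1}[\Id\ \ \Id]'$ equals $\frac18[3\Id\ \ {-\Id}]'$ for $n=N-1$, and $\frac14[\Id\ \ {-\Id}]'$ for $n<N-1$. Hence $\varphi_{N-1}=L_{N-1}=A'B_0B_0'A$. For $n<N-1$ we get $\varphi_n=0$ and $L_n=A'L_{n+1}A$. So $L_n\preceq2\Id$, and the concavity condition holds.

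The only covariance cost is now $\chi=\Tr B_0'AP^+_{N-1}A'B_0$, and an extra reception cannot increase it. Suppose $0\le\chi\le\bar\chi$ for all reception sequences. Then (M) gives $0\le T_n\le\bar\chi$ at every reachable node. For a price $\pi\ge0$, Table \ref{tab} gives, in all three orders of play,
\[
\begin{aligned}
(O^d_n,O^a_n)=(\pi,\bar\chi):&\qquad J_n=\min_{h}\,(J_n^h+h\pi),\\
(O^d_n,O^a_n)=(0,\pi):&\qquad J_n=\max_{h}\,(J_n^h+h\pi)-\pi .
\end{aligned}
\]
Up to a constant, the first choice makes $h_n$ an existential bit of price $\pi$, and the second makes it a universal bit of price $\pi$. With $\pi=0$, the first gives $J_n=J_n^1$ and the second gives $J_n=J_n^0$. We can thus also force a reception or a miss.

At the stage of $b_1$, we will have $T-O^d\ge\gamma$ if $\Psi$ is true and $T-O^d\le-\gamma$ if it is false, for some $\gamma>2\varepsilon$. Suppose that the defender, when not jammed, chooses the wrong value of $b_1$ with probability $p$. An attacker who does not jam at that stage and otherwise plays optimally obtains at least the value plus $p\gamma$. In an $\varepsilon$-SPE we must have $p\le\varepsilon/\gamma<1/2$. A single action probability therefore decides $\Psi$.

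Covariances do not depend on the controls, so we compute them below with zero controls.

\emph{Step 3: Proof of (b).} Let $\theta_1,\dots,\theta_e$ be independent standard Gaussian variables, and take $N=m$ and $W=0$. Equation $c$ receives a shift register with initial content $(d_{c1}\theta_c,\dots,d_{cm}\theta_c,\theta_c)$. At each stage, the content moves one place toward the head and a zero enters at the tail. Let $D=B_0'$ select the heads, and let $V=\Id$.

A reception at stage $j-1$ measures every $d_{cj}\theta_c$ in independent unit noise, and $B_0'Ax_{N-1}=(\theta_c)_c$. With $b_j=h_{j-1}$, we get $\chi=\sum_c1/(1+I_c)$, so we may take $\bar\chi=e\le q$. Give $b_j$ its quantifier and the price $\sum_cd_{cj}/(1+t_c)^2$. By \eqref{eq:pen}, the total cost is a constant plus the penalties of the $e$ equations. Their sum is zero if all equations hold, and at least $1/(6\cdot16)$ otherwise. So $\gamma=1/96$ works with $\varepsilon=1/200$.

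\emph{Step 4: One equation.} For (a), we first pass to quantified subset sum by the usual digit encoding (see \cite{travers}). Put $s_j=\sum_cd_{cj}10^c$ and $t=\sum_ct_c10^c$. No carries occur, so the system is equivalent to $\sum_js_jb_j=t$. Append $m$ more existential bits with $s_j=0$, and set
\[
\mu=2\Big(t+\sum_js_j\Big),\qquad\omega_j=\frac{\mu+s_j}{2\mu}\in\Big[\frac12,\frac34\Big],\qquad\tau=\frac{m\mu+t}{2\mu},\qquad I=\sum_{j=1}^{2m}\omega_jb_j .
\]
Then $I=\tau$ if and only if $\sum_js_jb_j=t$ and exactly $m$ bits equal one. The appended bits can always meet the second condition. If $I\ne\tau$, then $|I-\tau|\ge1/(2\mu)$. In that case the penalty for the target $\tau$ is at least $\Delta=1/\big(4\mu^2(1+2m)^3\big)$.

\emph{Step 5: Writing the numbers $\omega_j$ into the fixed plant.} Let $\theta$ be the first coordinate of $x_0$, and let $\xi_n$ be the third coordinate of $x_n$. The process $\xi$ is independent of $\theta$ and has covariance $a^{|n-n'|}$. The sensor reads $\theta+\xi_n+v_n$ at even stages and $\xi_n+v_n$ at odd stages. For even $N$, the cost $\chi$ is the posterior variance of $\theta$, so $\bar\chi=1$. We use forced readings at odd stages to tune the quality of a reading at an even stage.

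Let $g(p)=a^2p+1-a^2$. Given only odd-stage readings, the conditional variance of $\xi$ passes from one even stage to the next through
\[
g_0(p)=g(g(p))\qquad\text{or}\qquad g_1(p)=g\Big(\frac{g(p)}{1+g(p)}\Big),
\]
according as the reading in between is missed or received. Both are increasing fractional linear maps of $[0,1]$ into itself, with Lipschitz constant $a^4$. From $p\le g(p)\le p+0.02$ we get
\[
g_1(\tfrac14)\le\tfrac{0.27}{1.27}+0.02<\tfrac14,\qquad g_1(1)\ge\tfrac12,\qquad g_0(\tfrac14)<\tfrac12,\qquad g_0(1)=1 .
\]
So every point of $[\frac14,1]$ has a preimage in $[\frac14,1]$ under $g_0$ or $g_1$. Take $\kappa$ successive preimages of the target $1/\omega_j-1\in[\frac13,1]$. In polynomial time, this produces a binary word of length $\kappa$ whose composition sends $1$ to a number $p_j$ with
\begin{equation}\label{eq:prog}
\big|1/(1+p_j)-\omega_j\big|\le a^{4\kappa}.
\end{equation}

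Let $N=8m\kappa$, and split the horizon into $2m$ blocks of $4\kappa$ stages. In block $j$, force the $j$th word at the offsets $1,3,\dots,2\kappa-1$. At offset $2\kappa$, place the bit $b_j$ with its quantifier and the price $\omega_j/(1+\tau)^2$. Force a miss at all other offsets.

Fix the bits. Let $\Sigma$ be the covariance of $(\xi_n+v_n)$ over the received stages, and let $z$ be the indicator vector of the even ones among them. Then $\chi=1/(1+z'\Sigma^{-1}z)$. Let $\tilde\Sigma$ be obtained from $\Sigma$ by setting the entries between different blocks to zero. Both matrices dominate $\Id$. Receptions in different blocks are more than $2\kappa$ stages apart, so
\[
\|\Sigma^{-1}-\tilde\Sigma^{-1}\|\le\|\Sigma-\tilde\Sigma\|\le Na^{2\kappa}.
\]
A diagonal entry of an inverse covariance is the reciprocal of a conditional variance. Hence $z'\tilde\Sigma^{-1}z=\sum_jb_j/(1+p_j)$. Using $|z|^2\le2m$ and \eqref{eq:prog}, we find
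\[
\Big|\chi-\frac1{1+I}\Big|\le2mNa^{2\kappa}+2ma^{4\kappa}\le N^2a^{2\kappa}.
\]
Some $\kappa=O(\log(m\mu))$ makes this at most $\Delta/4$, so the game has polynomial size.

By \eqref{eq:pen}, the total cost is within $\Delta/4$ of a constant plus the penalty. Take any history that follows the forced pattern up to the stage of $b_1$. Step 2 applies there with $\gamma=\Delta/2$ and $\varepsilon=\Delta/5$, and this $\varepsilon$ has polynomial bit length.
\end{proof}

\section{Numerical Study}\label{sec:num}

A two-stage example, which can be checked by hand, shows the effect of the order of play. Take $A=B^d=B^a=D=1$, $W=0$, $V=\Sigma_0=6$ and $N=2$. Use the weights \eqref{eq:wts} and set all prices to one. Then $\varphi_0=0$ and $\varphi_1=1$. The covariance $P_1$ is $3$ after a reception and $6$ after a miss, with $T_1(3)=1$ and $T_1(6)=3$. Recursion \eqref{eq:dp} gives the following values.
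\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Order of play & $J_1(3)$ & $J_1(6)$ & $T_0(6)$ & $J_0(6)$\\ \hline
Defender-first & $3$ & $6$ & $3$ & $6$\\
Simultaneous & $3$ & $16/3$ & $7/3$ & $100/21$\\
Attacker-first & $3$ & $5$ & $2$ & $4$\\ \hline
\end{tabular}
\end{center}
A defender who must announce each request gains nothing from the sensor. With simultaneous moves, the defender requests at stage $0$ with probability $3/7$, and the attacker jams with probability $4/7$. After a miss these probabilities become $1/3$ and $2/3$. After a reception neither player acts. Concealing the requests saves the defender $26/21$, compared with the saving of $2$ obtained by moving second.

\section{Conclusions}

We have solved the cross-layer game of \cite{hxz} with simultaneous, randomized observation and jamming, and extended the solution to the average cost for stable plants with stationary data. For a fixed plant satisfying the hypotheses of Theorem \ref{thm:alg}, equilibria can be approximated in time polynomial in the horizon and $1/\varepsilon$. The problem becomes PSPACE-hard if $\varepsilon$ is written in binary or if the plant is part of the input.

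We have not settled the complexity of high-precision equilibria in dimensions one and two, or that of approximation for unstable plants without stabilizability and detectability. The continuous-time game is also not treated here.

\end{document}
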